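# Inverse Game Theory with an Unknown Graph: The Trivial Degree Bound Is Hard to Beat

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $L$ correlated equilibria of a graphical game, how sparse an interaction graph can we find that explains them? We study this question for two-action players, none of whom may be always indifferent. A dimension count shows that every graph with minimum degree at least $D(L)=1+\lceil\log_2 L\rceil$ explains all data. Our main result is that no polynomial-time algorithm can improve on this bound by even one, unless FPT = W[2]. This holds even when the data are strict equilibria of a game on a forest of degree $k$, for $k$ far below $\log L$. For directed graphs the optimum can be computed in quasi-polynomial time, and under the Exponential Time Hypothesis this much time is needed for any constant-factor approximation. For undirected graphs, randomized quasi-polynomial time gives a factor that tends to 2 as the optimal degree grows, and every factor below 2 is NP-hard.

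## 1 Introduction

An analyst who records how a group of agents behaves usually wants to know who responds to whom. Graphical games [16] make this question precise: each agent's payoff depends on a few neighbors, and a good explanation of the data is a sparse graph together with payoffs under which the recorded play is in equilibrium.

Kuleshov and Schrijvers [18] showed that the payoffs can be found in polynomial time once the graph is given. They also showed that finding the structure is NP-hard. In that result, however, every observation has its own graph, drawn from a list of three candidates. It does not address the case in which all observations come from one unknown network. Nor does it rule out finding a somewhat denser graph than the true one, which an analyst would often accept.

We determine how far their algorithm can be extended in this direction. There is a trivial way to succeed, which is to give every player about $\log L$ arbitrary neighbors. In the worst case, and under standard assumptions, polynomial time achieves nothing better.

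### 1.1 Our Contributions

Throughout, players have two actions and satisfy the non-indifference condition of [18]. The input consists of $L$ correlated equilibria on $n$ players and has bit length $N$. Let $D(L)=1+\lceil\log L\rceil$, with logarithms in base 2.

- **The exact threshold for refuting a graph.** Every graph in which all players have at least $D(L)$ neighbors rationalizes every data set (Lemma 4.1). For each $L\ge3$, some data set refutes all graphs of smaller maximum degree (Theorem 5.1).
- **The threshold is hard to beat by one.** It is W[2]-hard, with parameter $k$, to distinguish data that are strict equilibria on a forest of maximum degree $k$ from data that no directed graph of maximum in-degree below $D(L)$ rationalizes (Corollary 5.5). A gap of $k$ versus $(1-o(1))\log L$ survives inverse-polynomial perturbations of the data (Corollary 5.6).
- **The directed problem is quasi-polynomial.** The optimal in-degree $k$ can be found in time $n^{k+1}\mathrm{poly}(N)\le N^{O(\log N)}$ (Theorem 4.3). Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to constant factors, even for constant-factor approximation (Corollary 5.5).
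- **The undirected problem has threshold 2.** If the optimal degree is $k$, a randomized quasi-polynomial algorithm finds degree $2k+O(\sqrt{k\log(k+1)})$ (Theorem 4.4). Degree $(2-\varepsilon)k$ is NP-hard to achieve, even for arbitrarily large constant $k$ (Theorem 6.1).

Our lower bounds separate strict rationalizability from the failure of even weak rationalizability. They therefore hold under every non-degeneracy condition between these two. The upper bounds are for non-indifference only. The lower bounds use correlation, and we do not know whether they hold when all observations are Nash equilibria.

### 1.2 Related Work

**Theoretical Computer Science.** The closest work is [18], whose model we use. Its hardness theorem gives no gap in degree, and it uses a different graph for each observation. Theorem 4.3 shows that with a single directed graph the problem is not NP-hard, unless NP has quasi-polynomial algorithms. Kalyanaraman and Umans [15] study the rationalization of network formation, where the networks themselves are observed.

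**Economics.** Kizilkale, Rodriguez and Vohra [17] characterize the distributions that are strict correlated equilibria of some game. Awaya and Krishna [2] show that a common-interest game suffices. Lemma 4.1 is an elementary relative of these results for several observations and restricted neighborhoods. Barman et al. [4] ask when data have simple explanations, measuring simplicity by matrix rank.

**Machine Learning.** Honorio and Ortiz [13] and Ghoshal and Honorio [10] learn graphical games with parametric utilities from noisy pure profiles. Garg and Jaakkola [9] learn potential games on trees. Barbara et al. [3] estimate the set of feasible payoffs from samples. We allow arbitrary local utilities and study the computational cost of finding a sparse consistent graph.

**Parameterized Complexity.** Computing the VC dimension is a classical problem of quasi-polynomial complexity [23]. Marx [20] proved that certain monotone minimization problems have no fixed-parameter approximation at all. Guruswami and Ren [11] and Lin and Zheng [19] recently proved W[1]-hardness for Set Cover with gaps of order $\log n/\log\log n$. We do not use these gap results. Our reduction starts from exact Set Cover, obtains its gap by convolution, and meets the trivial upper bound with no loss.

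**Techniques.** The dominant-term argument in Lemma 5.3 is in the style of Gabizon and Raz [8]. The rounding in Theorem 4.4 combines Beck–Fiala rounding [5] with the local lemma; more general load bounds of this kind are due to Harris and Srinivasan [12]. The incidence estimate in Section 6 is the one used by Vinh [25].

## 2 Preliminaries

Each player $i$ chooses $x_i\in\{\pm1\}$. A distribution $p$ on profiles is a *correlated equilibrium* if no player gains by disobeying either recommendation drawn from $p$.

For a set $T$ of players, let $\chi_T(x)=\prod_{j\in T}x_j$. Every function of the coordinates in $S$ has an expansion $f=\sum_{T\subseteq S}\hat f(T)\chi_T$. Under the uniform measure, $\|f\|_2^2=\sum_T\hat f(T)^2$. We write $zy$ for the coordinatewise product of two profiles.

Set Cover, parameterized by the size of the cover, is W[2]-hard [6]. ETH [14] asserts that for some $s>0$, 3-SAT on $\nu$ variables has no $O(2^{s\nu})$-time algorithm. We use three further results.

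**Universal sets** [22]. For $h\le r$, one can construct in time $\mathrm{poly}(r,2^h)$ a list of $2^{h+O(\log^2h)}\log r$ vectors in $\{\pm1\}^r$ that exhibits all $2^h$ patterns on every set of $h$ coordinates.

**The local lemma** [21]. Consider events determined by independent variables. Suppose each event has probability at most $1/(e(d+1))$ and shares variables with at most $d$ others, where $d\ge1$. Then repeated resampling avoids all the events, and the expected number of resamplings is at most the number of events.

**Label Cover** [1, 24, 7]. An instance is a simple $\Delta$-regular bipartite graph with a nonempty label set $\Sigma_v$ at each vertex $v$. For each edge $e$ and endpoint $v$ there is a map $\pi_{e,v}:\Sigma_v\to[q_0]$. A labeling satisfies $e$ if the labels of its two endpoints have the same image. For every $\eta>0$, there are constant bounds on $\Delta$, $q_0$ and $|\Sigma_v|$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

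The usual construction in [7] has left degree $3^r$ and right degree $5^r$. To make it regular, take $3^r$ copies of each left vertex and $5^r$ copies of each right vertex, and replace edges by complete bipartite graphs. Choosing a random copy of each vertex shows that the value is unchanged.

## 3 Graphical Games with an Unknown Graph

### 3.1 Representing the Observations

The data are distributions $p_1,\dots,p_L$ on profiles. As in [18], each is given as a mixture of product distributions with rational parameters. An explicit list of profiles with their probabilities is a special case. We have $N\ge\max(n,L)$.

### 3.2 Admissible Neighborhoods

Suppose the utility of player $i$ depends on $x_i$ and on the players in a set $S\not\ni i$. The incentives of $i$ are determined by the *gain function*
$$g(x_S)=u_i(+1,x_S)-u_i(-1,x_S),$$
and every real function on $\{\pm1\}^S$ is a gain function. The *slack* of recommendation $a\in\{\pm1\}$ in observation $l$ is
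$$s_{l,a}(g)=\mathbb E_{p_l}\big[\mathbf 1\{x_i=a\}\,a\,g\big]=\tfrac12\big(\mathbb E_{p_l}[x_ig]+a\,\mathbb E_{p_l}[g]\big).\tag{1}$$
The equilibrium constraints of player $i$ say that all slacks are nonnegative. We exclude the trivial solution by Condition 2 of [18].

**Condition 1** (Non-indifference). *No player's gain function is identically zero.*

**Definition 3.1.** *A set $S\not\ni i$ is* admissible *for $i$ if some nonzero $g:\{\pm1\}^S\to\mathbb R$ has all $2L$ slacks nonnegative. It is* strictly admissible *if some $g$ has all slacks positive.*

Both properties pass to supersets.

### 3.3 The Minimum-Degree Problem

A directed graph *rationalizes* the data if every player's set of in-neighbors is admissible. It does so *strictly* if all these sets are strictly admissible. For undirected graphs we use ordinary neighborhoods.

**Definition 3.2** (Minimum-Degree problem). *Given $p_1,\dots,p_L$, determine:*

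1. *$k_{\rm dir}$, the least maximum in-degree of a rationalizing directed graph;*
2. *$k_{\rm und}$, the least maximum degree of a rationalizing undirected graph.*

*Both are infinite if no graph rationalizes the data.*

Clearly $k_{\rm dir}\le k_{\rm und}$.

## 4 Learning the Graph in Quasi-Polynomial Time

### 4.1 Directed Graphs

**Lemma 4.1.** *Every set $S\not\ni i$ with $|S|\ge D(L)$ is admissible for $i$. It is strictly admissible if the $2L$ slack functionals are linearly independent on functions of $x_S$.*

*Proof.* The slacks define a linear map from a space of dimension $2^{|S|}\ge2L$ to $\mathbb R^{2L}$. If the map is onto, take a preimage of the all-ones vector. Otherwise take a nonzero vector in its kernel. □

So the consistency test of [18], under non-indifference, cannot reject any graph of minimum degree at least $D(L)$. When $n>D(L)$ we get $k_{\rm dir}\le D(L)$. In general, if $k_{\rm und}$ is finite, both optima are at most $D(L)+1$. Indeed, for $n\ge D(L)+2$ some circulant graph is regular of degree $D(L)$ or $D(L)+1$, and for smaller $n$ the bound is automatic.

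**Lemma 4.2.** *Admissibility of $S$ can be decided, and a gain function found, in time $\mathrm{poly}(N,2^{|S|})$.*

*Proof.* We use the linear program of [18]. The coefficients in (1) are marginal probabilities on $S\cup\{i\}$, which are easy to compute for a mixture of products. For each pattern $b\in\{\pm1\}^S$ and each sign, test whether the slack constraints are feasible together with $g(b)=\pm1$. □

**Theorem 4.3.** *Let $k=\min(k_{\rm dir},D(L))$. In time $n^{k+1}\mathrm{poly}(N)\le N^{O(\log N)}$ one can find an optimal directed graph with its utilities, or report that none exists.*

*Proof.* For each player, test sets in order of increasing size until one is admissible. By Lemma 4.1, no set larger than $k$ is tested. Each test takes polynomial time because $2^k<4L$. □

### 4.2 Undirected Graphs

In an undirected graph the players' choices interact, since a player also acquires as neighbors all those who choose it.

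**Theorem 4.4.** *If $k=k_{\rm und}$ is finite, a randomized algorithm finds a rationalizing undirected graph of maximum degree $2k+O(\sqrt{k\log(k+1)})$ in expected time $n^{O(k)}\mathrm{poly}(N)\le N^{O(\log N)}$.*

*Proof.* Introduce a variable $\lambda_{i,T}\ge0$ for each player $i$ and each set $T$ that is admissible for $i$ and has $|T|\le k$. Require
$$\sum_T\lambda_{i,T}=1\quad\forall i,\qquad\qquad\sum_{i}\sum_{T\ni j}\lambda_{i,T}\le k\quad\forall j.$$
The neighborhoods of an optimal graph give a solution. The algorithm uses the least $k$ for which the program is feasible, and this is at most $k_{\rm und}$. The case $k=0$ is trivial, so let $k\ge1$.

We first round $X=k\lambda$ to integers. Define the *load* of $j$ as $\sum_i\sum_{T\ni j}X_{i,T}$. Call $j$ *crowded* if more than $2k$ variables in this sum are non-integral.

Suppose $F>0$ variables are non-integral. Each player's variables sum to an integer, so at most $F/2$ players own a non-integral variable. Each variable occurs in at most $k$ loads, so fewer than $F/2$ players are crowded. Hence we can move the non-integral variables in a nonzero direction that preserves every player's sum and every crowded load. Move until some variable becomes an integer, and repeat.

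Each variable stays between its original floor and ceiling. A load therefore changes by at most $2k$ after it ceases to be crowded. We end with nonnegative integers such that $\sum_TX_{i,T}=k$ for all $i$, and all loads are at most $k^2+2k$.

Now let each $i$ independently choose $T_i=T$ with probability $X_{i,T}/k$. The count $Y_j=|\{i:j\in T_i\}|$ is a sum of independent indicators with mean at most $k+2$. It depends on at most $3k^2$ choices, and each choice affects at most $k^2$ counts. By the Chernoff bound,
$$\Pr[Y_j>k+2+t]\le\exp\Big(-\frac{t^2}{2(k+2)+t}\Big)\le\frac1{e(3k^4+1)}$$
for some $t=O(\sqrt{k\log(k+1)})$. The local lemma finds choices with $Y_j\le k+2+t$ for all $j$.

Join each $i$ to the members of $T_i$. Every neighborhood is then admissible, and player $j$ has degree at most $k+Y_j$. □

## 5 The Trivial Bound Is Hard to Beat

We now prove the main result.

**Theorem 5.1.** *Let $I$ be a Set Cover instance, and let $k$ and $L$ be integers with $2\le k<D(L)$. In time $\mathrm{poly}(|I|,L)$ one can construct $L$ explicitly listed distributions on more than $D(L)$ players such that:*

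1. *if $I$ has a cover of size at most $k$, then a forest of maximum degree $k$ strictly rationalizes the data;*
2. *otherwise, $k_{\rm dir}=D(L)$.*

The construction has two parts. A *filter* is a distribution whose low-order Fourier coefficients vanish only at covers of size $k$. A *probe* is a family of distributions whose incentive constraints force every function of few coordinates to be zero.

The observations are essentially convolutions of the probe with the filter. A nonzero gain function can then pass the probe only if the filter annihilates it. This requires a cover of size exactly $k$, even when the function has many more than $k$ arguments.

Fix an integer $h\ge k$. For Theorem 5.1 we will take $h=D(L)-1$.

### 5.1 The Filter

Let $U\neq\emptyset$ be the universe of $I$. Let $V$ be the disjoint union of $k$ copies $V_1,\dots,V_k$ of the set family. By adding empty sets to the family, we may assume that $m=|V|>2h$.

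Each $v\in V$ is a player and has a *twin* $v'$. Let $P$ be the set of these $2m$ players. There is one further player, numbered $0$. For $B\subseteq V$, let $y^B\in\{\pm1\}^P$ equal $-1$ exactly on the members of $B$ and their twins.

The filter $\mu$ is the distribution proportional to the following weights, which are added when profiles coincide:

- weight $|U|$ on $y^{\{v\}}$, for each $v\in V$;
- weight $|U|(m-2k)$ on $y^{V_1}$;
- weight $2^{-k}$ on $y^{B(e,C)}$, for each $e\in U$ and $C\subseteq[k]$, where $B(e,C)$ consists of the sets in $\bigcup_{c\in C}V_c$ that contain $e$.

The total weight $\Omega$ is at most $2m|U|$. Put $\gamma=1/(2m|U|)$.

**Lemma 5.2.**

1. *If $I$ has a cover of size at most $k$, then $\mathbb E_\mu\chi_T=0$ for some $T\subseteq V$ with exactly one member in each $V_c$.*
2. *Otherwise, $|\mathbb E_\mu\chi_T|\ge\gamma$ for every $T\subseteq P$ with $|T|\le h$.*
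3. *In every profile in the support of $\mu$, twins agree. Each player in $P$ takes each action with probability at least $1/(2m)$.*

*Proof.* Given $T\subseteq P$, let $X$ be the set of $v\in V$ for which exactly one of $v,v'$ lies in $T$. Then $\chi_T(y^B)=(-1)^{|X\cap B|}$. Summing the weights gives
$$\Omega\cdot\mathbb E_\mu\chi_T=|U|\,\alpha(X)+\beta(X),$$
where
$$\alpha(X)=m-2|X|+(m-2k)(-1)^{|X\cap V_1|},$$
$$\beta(X)=\sum_{e\in U}\prod_{c=1}^k\frac{1+(-1)^{|X\cap B(e,\{c\})|}}2 .$$
Here $\alpha$ is an even integer and $\beta$ is an integer in $[0,|U|]$. Thus $|U|\alpha+\beta$ is an integer, and it vanishes only when $\alpha=\beta=0$.

Let $|X|\le h$. If $|X\cap V_1|$ is even, then $\alpha=2(m-k-|X|)>0$. If it is odd, then $\alpha=2(k-|X|)$. So $\alpha=0$ forces $|X|=k$. An element not covered by $X$ contributes 1 to $\beta$, so $\beta=0$ forces $X$ to be a cover. This proves part 2.

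For part 1, list a cover as $k$ sets, with repetitions if necessary, and take the $c$-th set from $V_c$. The resulting $T$ has $\alpha=\beta=0$. Part 3 follows from the definition of $y^B$ and the weights on the profiles $y^{\{v\}}$. □

### 5.2 The Probe

Put $\epsilon=1/(8m)$. An *$(L,\kappa)$-probe*, with $\kappa\ge1$, is a family of distributions $w_l^a$ on $\{\pm1\}^P$, indexed by $l\in[L]$ and $a\in\{\pm1\}$. Each must put mass at least $1-\epsilon$ on the all-ones profile, and the family must satisfy the following.

**Property 1.** *For every function $G$ of at most $h$ coordinates and every $\theta\ge0$,*
$$a\,\mathbb E_{w_l^a}G\ge-\theta\ \text{ for all } l,a\quad\Longrightarrow\quad\|G\|_\infty\le\kappa\theta .$$

By the proof of Lemma 4.1, a probe needs $2L>2^h$. We show that this is enough.

**Lemma 5.3.**

1. *For every $L>2^{h-1}$, an $(L,\kappa)$-probe with $\log\kappa\le\mathrm{poly}(m,L)$ can be listed in time $\mathrm{poly}(m,L)$.*
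2. *An $(L,16m)$-probe with $L=2^{h+O(\log^2h)}\log m$ can be listed in time $\mathrm{poly}(m,2^h)$.*

*Proof.* Let $z_1,\dots,z_R$ be a universal set for $h$ coordinates in $\{\pm1\}^P$, with the all-ones profile appended as $z_R$.

For part 2, take $L=R$. Let both $w_l^+$ and $w_l^-$ put mass $1-\epsilon$ on $z_R$ and mass $\epsilon$ on $z_l$. The hypothesis of Property 1 for $l=R$ gives $|G(z_R)|\le\theta$. For the other $l$ it then gives $|G(z_l)|\le2\theta/\epsilon=16m\theta$. By universality, every value of $G$ is some $G(z_l)$.

For part 1, put $d=2^h$ and $Q=8m\,d!\,R^d$. For $j=1,\dots,d+1$, let $\omega_j$ give $z_r$ mass proportional to $Q^{jr}$. Its mass on $z_R$ is at least $1-R/Q\ge1-\epsilon$.

Since $L\ge d/2+1$, we can let the $w_l^+$ run through all $\omega_j$ with $j$ even and the $w_l^-$ through all $\omega_j$ with $j$ odd, repeating as needed. The hypothesis of Property 1 becomes
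$$(-1)^j\,\mathbb E_{\omega_j}G\ge-\theta\qquad(1\le j\le d+1).\tag{2}$$

Let $G$ depend only on $S$, where $|S|=h$. Order the patterns $b_1,\dots,b_d$ on $S$ so that $r_c=\max\{r:z_r|_S=b_c\}$ is increasing in $c$. Define the $(d+1)\times d$ integer matrix
$$M_{jc}=\sum_{r:\ z_r|_S=b_c}Q^{jr}.$$
Let $\Delta_j$ be its determinant after row $j$ is deleted.

We claim that $\Delta_j\ge1$. Let $j_1<\dots<j_d$ be the remaining rows. Expanding the determinant and its entries gives at most $d!R^d$ terms of the form
$$\mathrm{sgn}(\pi)\,Q^{\sum_c j_{\pi(c)}r'_c},\qquad r'_c\le r_c .$$
By the strict rearrangement inequality, the largest exponent occurs only when $r'_c=r_c$ for all $c$ and $\pi$ is the identity. That term is positive, and it outweighs all the others together because $Q>d!R^d$. This proves the claim.

The row sums of $M$ are at most $\Lambda=RQ^{(d+1)R}$. All its minors are at most $\Gamma=d!\Lambda^d$ in absolute value. Put $\xi_j=\sum_cM_{jc}G(b_c)$. By (2), $(-1)^j\xi_j\ge-\Lambda\theta$.

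Appending the column $\xi$ to $M$ gives a singular matrix, so
$$\sum_{j=1}^{d+1}\Delta_j(-1)^j\xi_j=0 .$$
Since $1\le\Delta_j\le\Gamma$, it follows that $|\xi_j|\le d\Gamma\Lambda\theta$ for all $j$. Cramer's rule on the first $d$ rows gives $\|G\|_\infty\le d^2\Gamma^2\Lambda\theta$.

So $\kappa=d^2\Gamma^2\Lambda$ works. All numbers have $\mathrm{poly}(m,L)$ bits, because $d<2L$ and $R\le\mathrm{poly}(m,2^h)$. □

### 5.3 The Observations

Given an $(L,\kappa)$-probe, put
$$\delta=\frac{\gamma}{2^{h+3}\kappa}.$$
Observation $p_l$ is generated as follows. Player 0 takes a uniformly random action $a$. Then:

- with probability $1-\delta$, the others play $zy$, where $z\sim w_l^a$ and $y\sim\mu$ are independent;
- with probability $\delta$, they play $y^\emptyset$ if $a=+1$ and $y^{V_1}$ if $a=-1$.

The second branch serves to make the equilibria strict.

**Lemma 5.4.**

1. *If $I$ has a cover of size at most $k$, there are a forest of maximum degree $k$ and gain functions on it, with values $\pm1$, for which every slack of every player is at least $\delta/2$.*
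2. *Otherwise, every gain function $g$ of player 0 that depends on at most $h$ players and has $\|g\|_\infty=1$ has some slack below $-\delta/2$.*

*Proof.* For part 1, take $T$ from Lemma 5.2. Join player 0 to the members of $T$, and join each $v\in V$ to its twin. This is a forest of maximum degree $k$, since $k\ge2$.

Give player 0 the gain function $\chi_T$. In the first branch,
$$\mathbb E\chi_T(zy)=\mathbb E\chi_T(z)\cdot\mathbb E\chi_T(y)=0.$$
In the second branch $\chi_T=a$, because $|T\cap V_1|=1$. So every slack of player 0 equals $\delta/2$.

Give each player in $P$ the action of its twin as gain function. Its slack for $a$ is the probability that both twins play $a$, minus the probability that it plays $a$ and its twin does not. Twins can disagree only when $z$ is not the all-ones profile. By part 3 of Lemma 5.2, and since $\delta,\epsilon\le1/8$, the slack is at least
$$\frac{(1-\delta)(1-\epsilon)}{2m}-\epsilon\ \ge\ \frac3{8m}-\frac1{8m}\ \ge\ \frac\delta2 .$$

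For part 2, suppose that $g$ depends on $S\subseteq P$ with $|S|\le h$, that $\|g\|_\infty=1$, and that all its slacks are at least $-\delta/2$. Define
$$G(z)=\mathbb E_{y\sim\mu}\,g(zy)=\sum_{T\subseteq S}\hat g(T)\,(\mathbb E_\mu\chi_T)\,\chi_T(z).$$
This function also depends only on $S$. By part 2 of Lemma 5.2,
$$\|G\|_\infty\ge\|G\|_2\ge\gamma\|g\|_2\ge\gamma2^{-h}.\tag{3}$$

On the other hand,
$$-\delta\le2s_{l,a}(g)\le(1-\delta)\,a\,\mathbb E_{w_l^a}G+\delta ,$$
so $a\,\mathbb E_{w_l^a}G\ge-4\delta$ for all $l$ and $a$. Property 1 gives $\|G\|_\infty\le4\kappa\delta=\gamma2^{-h-1}$, which contradicts (3). □

*Proof of Theorem 5.1.* Take $h=D(L)-1$, so that $k\le h$ and $2^{h-1}<L\le2^h$. Use the probe from part 1 of Lemma 5.3. The filter has at most $m+1+2^k|U|$ atoms, and $2^k<2L$. So the observations can be listed in time $\mathrm{poly}(|I|,L)$. There are $2m+1>D(L)$ players.

Lemma 5.4 gives the first conclusion. When there is no cover of size at most $k$, it shows that player 0 has no admissible set of size at most $h$. Lemma 4.1 then gives $k_{\rm dir}=D(L)$. □

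### 5.4 Consequences

Let **Gap-Degree** be the problem of distinguishing the two cases of Theorem 5.1, given the data and an integer $k$ with $2\le k<D(L)$. In the first case $k_{\rm dir}\le k_{\rm und}\le k$, and in the second both are at least $D(L)$.

A proposed graph of in-degree below $D(L)$ can be checked in polynomial time by Lemma 4.2. The bounds below therefore also apply to finding such a graph, given the promise that a forest of degree $k$ strictly rationalizes the data.

**Corollary 5.5.**

1. *Gap-Degree is W[2]-hard with parameter $k$, even on instances with $D(L)=\Omega(\log N)$. For every computable $\rho$, it is also W[2]-hard with parameter $k+L$ on instances with $D(L)>\rho(k)$.*
2. *Under ETH, there is $c>0$ such that, for every sufficiently large fixed $k$, Gap-Degree has no $O(N^{ck})$-time algorithm, even on instances with $L\ge N^c$.*
3. *Under ETH, neither $k_{\rm dir}$ nor $k_{\rm und}$ can be approximated within any constant factor in time $N^{o(\log N)}$.*

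*Proof.* For part 1, apply Theorem 5.1 with $L=2^k|I|$ and with $L=2^{\max(k,\rho(k))}$, respectively.

For the other parts we use the standard splitting reduction. Divide the $\nu$ variables of a 3-CNF formula into $k$ blocks, each of size at most $\lceil\nu/k\rceil$. The universe consists of the clauses and one marker per block. For each assignment to a block, form the set containing the block's marker and the clauses that the assignment satisfies. A cover of size at most $k$ exists exactly when the formula is satisfiable, and $|I|\le2^{\nu/k}\mathrm{poly}(\nu)$.

For part 2, fix $k$ and take $L=2^{\lceil\nu/k\rceil}$. For large $\nu$, both $N$ and the time of the reduction are at most $2^{C_0\nu/k}$, where $C_0$ is an absolute constant. In particular $L\ge N^{1/C_0}$. An $O(N^{ck})$-time algorithm would solve 3-SAT in time $O(2^{C_0\nu/k}+2^{cC_0\nu})$. This contradicts ETH when $c$ and $1/k$ are small enough.

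For part 3, fix an integer $C\ge1$, and take $k=\lfloor\sqrt\nu\rfloor$ and $L=2^{Ck}$. Then $D(L)>Ck$, so a $C$-approximation distinguishes the two cases. The reduction takes time $2^{O(\sqrt\nu)}$ and $N=2^{\Theta(\sqrt\nu)}$, so $N^{o(\log N)}=2^{o(\nu)}$. □

The probe used for the exact threshold has exponentially small probabilities. Giving up a lower-order term in the threshold removes any need for high precision.

**Corollary 5.6.** *Let $k\ge2$ and $h=\max(k,\lceil\log|I|\rceil)$. In time $\mathrm{poly}(|I|,2^k)$ one can list $L=2^{(1+o(1))h}$ distributions and a number $\tau\ge1/\mathrm{poly}(|I|,2^k)$ with the following property. Replace each distribution by any distribution within total variation distance $\tau$. Then:*

1. *if $I$ has a cover of size at most $k$, a forest of maximum degree $k$ strictly rationalizes the new data;*
2. *otherwise, the new data have $k_{\rm dir}>h$.*

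*Proof.* Use the probe from part 2 of Lemma 5.3, so that $1/\delta\le\mathrm{poly}(|I|,2^k)$. Take $\tau=\delta/8$. The replacement changes each slack of a function with $\|g\|_\infty=1$ by at most $\delta/4$. Now apply Lemma 5.4. □

These distributions have support of size $\mathrm{poly}(|I|,2^k)$. The corollary therefore applies, with high probability, to the empirical frequencies of $\mathrm{poly}(|I|,2^k)$ independent plays of each equilibrium.

## 6 The Factor Two for Undirected Graphs

Corollary 5.5 shows that, under ETH, the running time in Theorem 4.4 cannot be reduced to $N^{o(\log N)}$. We now show that its leading constant is optimal too, unless NP has randomized quasi-polynomial algorithms.

**Theorem 6.1.** *For every $\varepsilon>0$ there are arbitrarily large constants $k$ for which it is NP-hard to distinguish data that are strictly rationalized by a $k$-regular undirected graph from data with $k_{\rm und}>(2-\varepsilon)k$. In both cases $k_{\rm dir}=k$.*

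We first show that data can prescribe the small admissible sets of all players at once.

**Lemma 6.2.** *Let $k\ge2$, and divide the players into two sides. For each player $i$, let $\mathcal F_i$ be a nonempty family of $k$-subsets of the opposite side. In time $n^{O(k)}$ one can construct observations such that:*

1. *every member of $\mathcal F_i$ is strictly admissible for $i$;*
2. *every set of size at most $2k$ that is admissible for $i$ contains a member of $\mathcal F_i$.*

*Proof.* Put
$$\mathcal Z_0=\bigcup_i\mathcal F_i,\qquad\mathcal Z_1=\{T\cup\{i\}:i\text{ a player},\ T\in\mathcal F_i\},\qquad\mathcal Z=\mathcal Z_0\cup\mathcal Z_1.$$
For a nonempty set $W$ and a sign $\sigma$, let $\mathcal U_{W,\sigma}$ be uniform on the profiles with $\chi_W=\sigma$. It is a mixture of $2^{|W|-1}$ product distributions.

For each nonempty $W\notin\mathcal Z$ with $|W|\le2k+1$, and each $\sigma$, include the observation
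$$p_{W,\sigma}=\frac23\,\mathcal U_{W,\sigma}+\frac1{3|\mathcal Z_1|}\sum_{Z\in\mathcal Z_1}\mathcal U_{Z,+1}.$$
For every function $f$,
$$\mathbb E_{p_{W,\sigma}}f=\hat f(\emptyset)+\frac23\,\sigma\hat f(W)+\frac1{3|\mathcal Z_1|}\sum_{Z\in\mathcal Z_1}\hat f(Z).\tag{4}$$
By (1), both slacks of an observation are nonnegative exactly when $\mathbb E[x_ig]\ge|\mathbb E g|$. Both are positive exactly when this inequality is strict.

If $T\in\mathcal F_i$ and $g=\chi_T$, then (4) gives $\mathbb Eg=0$ and $\mathbb E[x_ig]=1/(3|\mathcal Z_1|)$ in every observation. This proves part 1.

For part 2, let $g$ witness the admissibility of a set $S$ with $|S|\le2k$. Scale $g$ so that its largest Fourier coefficient has absolute value 1, and let this coefficient belong to $T\subseteq S$. The function $x_ig$ has the same coefficients, moved to sets that contain $i$.

Suppose $T\cup\{i\}\notin\mathcal Z$. Taking $W=T\cup\{i\}$ and a suitable $\sigma$ gives $\mathbb E[x_ig]\le-\frac23+\frac13<0$, which is impossible. So $T\cup\{i\}\in\mathcal Z$, and in particular $T\ne\emptyset$.

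Suppose next that $T\notin\mathcal Z$, and take $W=T$. For both signs, $\mathbb E[x_ig]\le\frac13$. The two values of $\mathbb Eg$ differ by $\frac43$, so one of them has absolute value at least $\frac23$. This is again impossible.

Thus both $T$ and $T\cup\{i\}$ lie in $\mathcal Z$. Comparing sizes, $T\in\mathcal Z_0$ and $T\cup\{i\}=T'\cup\{j\}$ for some player $j$ and some $T'\in\mathcal F_j$. If $j\ne i$, then $T$ contains $j$ and at least one member of $T'$. These are on opposite sides, whereas every member of $\mathcal Z_0$ lies on one side. So $j=i$ and $T\in\mathcal F_i$. □

*Proof of Theorem 6.1.* We may assume $\varepsilon<1$. Take a Label Cover instance with edge set $E$, degree $\Delta$ and soundness $\eta=\varepsilon/4$. Choose any constant prime $q\ge\max(q_0,\eta^{-2})$, and regard $[q_0]$ as a subset of $\mathbb F_q$.

The players are the pairs $(v,s)$, where $v$ is a vertex and $s\in\mathbb F_q^2$. Define the symmetric function $c(s,t)=s_1+t_1+s_2t_2$. The family $\mathcal F_{(v,s)}$ consists of the sets
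$$T(v,s,a)=\{(u,t):\ e=uv\in E,\ c(s,t)=\pi_{e,v}(a)\},\qquad a\in\Sigma_v .$$
Each has size $k=\Delta q$, and the number $n$ of players satisfies $nk=2|E|q^3$. Apply Lemma 6.2. The resulting data have $k_{\rm dir}=k$.

Suppose a labeling $(a_v)$ satisfies every edge. Then the sets $T(v,s,a_v)$ are the neighborhoods of a $k$-regular undirected graph, and this graph strictly rationalizes the data.

Now suppose that no labeling satisfies more than $\eta|E|$ edges. Let $H$ be a rationalizing undirected graph of maximum degree at most $2k$; if there is none, we are done. For each player choose a label $a(v,s)$ such that its neighborhood in $H$ contains $T(v,s,a(v,s))$. Draw an arc from the player to each member of this set. There are $nk$ arcs, all along edges of $H$. We show that few pairs of players are joined in both directions.

For $b\in\mathbb F_q$, let $M_b$ be the 0/1 matrix of the relation $c(s,t)=b$. Its rows and columns sum to $q$. Two distinct rows $s,s'$ have exactly one common 1 if $s_2\ne s_2'$, and none otherwise. Hence
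$$M_bM_b^{\top}=qI+J-K,$$
where $J$ is the all-ones matrix and $K_{ss'}=\mathbf 1\{s_2=s'_2\}$ is positive semidefinite. So $M_b$ has norm at most $\sqrt q$ on vectors orthogonal to the constants. For $A,B\subseteq\mathbb F_q^2$, this gives
$$|\{(s,t)\in A\times B:c(s,t)=b\}|\le\frac{|A||B|}q+\sqrt{q|A||B|}.\tag{5}$$

Fix an edge $e=vu$, and define
$$A_b=\{s:\pi_{e,v}(a(v,s))=b\},\qquad B_b=\{t:\pi_{e,u}(a(u,t))=b\}.$$
Players $(v,s)$ and $(u,t)$ are joined in both directions exactly when $(s,t)\in A_b\times B_b$ for $b=c(s,t)$. By (5) and Cauchy–Schwarz, the number of such pairs is at most
$$q^3\big(P_e+q^{-1/2}\big),\qquad\text{where }P_e=q^{-4}\sum_b|A_b||B_b|.$$

The number $P_e$ is the probability that $e$ is satisfied when each vertex $v$ independently takes the label $a(v,s)$ for a uniform $s$. Therefore $\sum_eP_e\le\eta|E|$. In total, at most $2\eta|E|q^3=\eta nk$ pairs are joined in both directions.

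It follows that $H$ has at least $(1-\eta)nk$ edges. Its average degree is then at least $2(1-\eta)k>(2-\varepsilon)k$. □
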